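\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Hm}{\mathcal H}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bfseries Semiconvexity of Lorentzian Kantorovich potentials:\\ arbitrary supports and sharp dimension thresholds}

\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
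\noindent
We consider weak Kantorovich potentials for the cost $-d^p$, $0<p<1$, on a globally hyperbolic spacetime of dimension $n+1$. Metsch proved that they are locally semiconvex on an open set of full measure if the source $\mu$ is absolutely continuous, the two supports are disjoint, and the target has causally compact support. We remove both assumptions on the supports and weaken absolute continuity to $\mu\ll\Hm^{n+p}$. If no mass stays in place, $\mu\ll\Hm^{n+p/2}$ is enough. Both exponents are optimal. More generally, whenever $\mu$ vanishes on Lipschitz hypersurfaces, the open set on which the potential is locally semiconvex carries exactly the mass that moves along timelike geodesics. We deduce existence and uniqueness of an optimal map, and we also treat the exponents $p\le 0$ and $p=1$.
\end{abstract}

\tableofcontents

\section{Introduction}

Brenier \cite{Brenier} solved the quadratic Monge problem in Euclidean space by differentiating a convex function. On a complete Riemannian manifold, the place of this function is taken by a $d^2$-convex function $\varphi$ such that
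\[
\varphi^{d^2}(y)-\varphi(x)=d^2(x,y)
\]
almost everywhere with respect to an optimal coupling of the given measures $\mu$ and $\nu$; see McCann \cite{McCann}. Figalli and Gigli \cite{FG} showed that $\varphi$ is locally semiconvex in the interior of its domain, and that the rest of the domain is countably rectifiable of codimension one. If $\mu$ does not charge such sets, $\varphi$ is therefore locally semiconvex on an open set of full $\mu$-measure. No condition on the supports is involved.

On a spacetime, the cost is infinite for pairs that are not causally related, has infinite slope at the light cone, and is not coercive. Potentials can then be discontinuous in the interior of their domain. Nevertheless, Metsch \cite{Metsch}, building on work of Kell and Suhr \cite{KS}, recovered semiconvexity on an open set of full measure for absolutely continuous $\mu$, under two geometric conditions on the supports. One of them prevents mass from being sent arbitrarily far, and the other prevents it from being sent arbitrarily close.

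The purpose of this paper is to show that neither condition is needed, and to determine how singular $\mu$ may be. The answer differs from the Riemannian one: the critical dimension is fractional and depends on the exponent of the cost.

\subsection{Setting and results}

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n+1\geq 2$, with Lorentzian distance $d$, causal relation $J^+$ and chronological relation $I^+$. For $p\leq 1$ and $r>0$ put
\[
u(r):=\begin{cases} r^p,& 0<p\leq 1,\\ \log r,& p=0,\\ -r^p,& p<0,\end{cases}
\]
and let $u(0):=\lim_{r\downarrow0}u(r)\in\{0,-\infty\}$. The cost is
\begin{equation}\label{cost}
c(x,y):=\begin{cases}-u(d(x,y)),&(x,y)\in J^+,\\ +\infty,&\text{otherwise.}\end{cases}
\end{equation}
Our main interest is in the standard range $0<p<1$. Let $\mathcal P$ be the set of Borel probability measures on $M$, and let $\Gamma_\leq(\mu,\nu)$ be the set of couplings of $\mu,\nu\in\mathcal P$ that are concentrated on $J^+$. For $0<p<1$ we write $C(\mu,\nu)$ for the infimum of $\int c\,d\pi$ over $\Gamma_\leq(\mu,\nu)$.

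We use the weak potentials of \cite[Definition 1.1]{Metsch}. The terms $c$-convex and $\partial_c\varphi$ are recalled in Definition \ref{defc}.

\begin{definition}[$\pi$-solutions and the regular set]
A \emph{$\pi$-solution} for $\pi\in\Gamma_\leq(\mu,\nu)$ is a function $\varphi:M\to\overline\R$ which is $c$-convex relative to $(M,\supp\nu)$ and for which $\pi$ is concentrated on $\partial_c\varphi$.

The \emph{regular set} $\Reg(\varphi)$ is the largest open set on which $\varphi$ is real-valued and locally semiconvex in charts.
\end{definition}

Theorem 1.3 of \cite{Metsch} states that, for $0<p<1$, the existence of a $\pi$-solution $\varphi$ implies $\pi(I^+)=1$ and $\mu(\Reg(\varphi))=1$, provided that
\begin{enumerate}
\item[(M1)] $\supp\nu$ is \emph{causally compact}, that is, $J^\pm(K)\cap\supp\nu$ is compact for every compact $K$;
\item[(M2)] $\mu\ll\vol_g$;
\item[(M3)] $\supp\mu\cap\supp\nu=\emptyset$.
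\end{enumerate}

Let $\Hm^s$ be the Hausdorff measure of an auxiliary Riemannian metric; its null sets do not depend on the metric. We write $\mu\ll\Hm^s$ if $\mu$ vanishes on all $\Hm^s$-null sets. A \emph{Lipschitz hypersurface} is the preimage under a chart of the graph of a Lipschitz function over a hyperplane. For $0<p<1$, each of the following conditions implies the next:
\[
\mu\ll\vol_g,\qquad \mu\ll\Hm^{n+p},\qquad \mu\ll\Hm^{n+p/2},
\]
and the last one implies that $\mu$ vanishes on Lipschitz hypersurfaces. Let $\Delta$ be the diagonal of $M\times M$. Our main result is the following.

\begin{theorem}[Semiconvexity of $\pi$-solutions]\label{main}
Let $0<p<1$, let $\mu,\nu\in\mathcal P$, and let $\varphi$ be a $\pi$-solution for some $\pi\in\Gamma_\leq(\mu,\nu)$.
\begin{enumerate}[(i)]
\item If $\mu$ vanishes on Lipschitz hypersurfaces, then
\[
\mu(\Reg(\varphi))=\pi(I^+).
\]
Moreover, there is an open set $\Omega\subseteq\Reg(\varphi)$ of the same $\mu$-measure such that $\partial_c\varphi\cap(K\times M)$ is relatively compact in $I^+$ for every compact $K\subseteq\Omega$.
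\item Assume one of the following:
\begin{enumerate}[(a)]
\item $\mu\ll\Hm^{n+p}$;
\item $\mu\ll\Hm^{n+p/2}$ and $\pi(\Delta)=0$.
\end{enumerate}
Then $\pi(I^+)=1$ and $\mu(\Reg(\varphi))=1$.
\end{enumerate}
\end{theorem}

In particular, (M2) alone gives the conclusion of \cite[Theorem 1.3]{Metsch}, for an arbitrary target $\nu$. The condition $\pi(\Delta)=0$ holds whenever $\mu$ and $\nu$ are mutually singular, and hence under (M3).

Neither exponent can be lowered, even for compactly supported measures in flat space.

\begin{theorem}[Sharpness]\label{sharp}
Let $M$ be Minkowski space of dimension $n+1$, let $0<p<1$, and let $\alpha\in\{p,p/2\}$. There are compactly supported $\mu,\nu\in\mathcal P$, a coupling $\pi\in\Gamma_\leq(\mu,\nu)$ and a $\pi$-solution $\varphi$ such that
\[
\mu\ll\Hm^s\ \text{ for all }s<n+\alpha,\qquad \pi(I^+)=0,\qquad \Reg(\varphi)\cap\supp\mu=\emptyset .
\]
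For $\alpha=p/2$, the supports of $\mu$ and $\nu$ are disjoint.
\end{theorem}

The hypothesis of Theorem \ref{main}(i) cannot be omitted either (Example \ref{exhyp}). Our proof also covers the remaining exponents.

\begin{theorem}[The cases $p\le0$ and $p=1$]\label{other}
Let $\varphi$ be a $\pi$-solution for some $\pi\in\Gamma_\leq(\mu,\nu)$. Then $\pi(I^+)=1$ and $\mu(\Reg(\varphi))=1$ in each of the following cases:
\begin{enumerate}[(i)]
\item $p\leq0$ and $\mu$ vanishes on Lipschitz hypersurfaces;
\item $p=1$, $\mu\ll\Hm^{n+1/2}$ and $\mu(\supp\nu)=0$.
\end{enumerate}
\end{theorem}

For $p=1$, the condition $\mu(\supp\nu)=0$ cannot be dropped (Example \ref{exone}). Finally, Theorem \ref{main} leads to a solution of the Monge problem. Here $\nabla$ is the gradient with respect to $g$, and $|v|_g:=\sqrt{|g(v,v)|}$.

\begin{corollary}[The optimal map]\label{map}
Let $0<p<1$ and let $\varphi$ be a $\pi$-solution for some $\pi\in\Gamma_\leq(\mu,\nu)$. Assume (a) or (b) of Theorem \ref{main} or, more generally, that $\mu$ vanishes on Lipschitz hypersurfaces and $\pi(I^+)=1$. Then $\pi$ is optimal. There is a Borel set $X$ of full $\mu$-measure at whose points $\varphi$ is differentiable with timelike gradient, and $\pi$ is induced by the continuous map
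\begin{equation}\label{T}
T:X\to M,\qquad T(x)=\exp_x\bigg(\Big(\frac{|\nabla\varphi(x)|_g}{p}\Big)^{\frac1{p-1}}\frac{\nabla\varphi(x)}{|\nabla\varphi(x)|_g}\bigg).
\end{equation}
If $C(\mu,\nu)$ is finite, $\pi$ is the only optimal coupling.
\end{corollary}

As in \cite[Theorem 1.3]{Metsch}, the existence of a $\pi$-solution is a hypothesis in these results. It can fail \cite{KS}, and we do not study it here. In \cite[Corollary 1.4]{Metsch} it is obtained from the proof of \cite[Theorem 2.8]{KS} when the supports are compact, $\supp\mu$ is connected and some coupling is supported in $I^+$. With the same input, Corollary \ref{map} yields a unique optimal map without (M3), and with $\mu\ll\Hm^{n+p}$ in place of (M2).

\subsection{Relation to earlier work}

Semiconvexity of the potential underlies the Jacobian computations in McCann's characterization of timelike Ricci curvature bounds \cite{McCann2}. There it is obtained for $p$-separated measures, which by definition have compact supports and a contact set inside $I^+$. This hypothesis is still in use, for instance in \cite{KMOZ}. The closest result to ours is the theorem of \cite{Metsch} quoted above. The subsequent paper \cite{Metsch2} constructs $C^{1,1}_{\rm loc}$ dual pairs along displacement interpolations. It assumes that one support is causally compact and that the transport is timelike.

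The principle that a potential leaves no room for transport at the speed of light goes back to Bertrand and Puel \cite{BP} and Bertrand, Pratelli and Puel \cite{BPP}, for relativistic costs in Euclidean space. On spacetimes it is due to Kell and Suhr \cite[Theorem 2.12]{KS}. They assume disjoint supports, and that $\mu$ is absolutely continuous either on $M$ or on a spacelike hypersurface. Theorems \ref{main}(ii) and \ref{other}(ii) strengthen the first of these two cases. The causal monotonicity of potentials, which we use throughout, and the costs with $p<0$ appear in the synthetic theory of \cite{Octet}.

\subsection{Method and difficulties}

A $c$-convex function has the form
\begin{equation}\label{sup}
\varphi(x)=\sup\{\psi(y)-c(x,y)\mid y\in A,\ c(x,y)<\infty\}.
\end{equation}
The main theorem of \cite{Metsch} is derived from a statement about all such functions: if $A$ is causally compact, then almost every point of $\{\varphi\in\R\}\setminus A$ is regular. This route is closed once (M1) is dropped, because a real-valued $c$-convex function may then have no regular point at all (Example \ref{exnowhere}). We therefore work at points $x_0$ where the supremum is attained, say at $y_0$, and distinguish two cases.

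Suppose that $y_0\in I^+(x_0)$. Then a smooth function with timelike gradient touches $\varphi$ from below at $x_0$. Almost maximizing points $y_k$ for $x_k\to x_0$ need not be bounded, so we study the initial directions of the geodesics from $x_k$ to $y_k$. These geodesics might shrink to a point, become null, become infinitely long, or converge to a different timelike geodesic. In each case we obtain a second lower bound for $\varphi$, which exceeds the first one on an open cone of directions. For any function, the points where this happens lie on countably many Lipschitz hypersurfaces. At all other points, $y_k\to y_0$ and $\varphi$ is semiconvex nearby. The support functions we use are built from an intermediate point of a maximizing geodesic. This device is familiar from the regularity theory of Lorentzian Busemann functions \cite{Eschenburg,GH}.

Suppose instead that $d(x_0,y_0)=0$. Moving from $x_0$ into the past by an amount $t$ then raises $\varphi$ by at least a multiple of $t^\alpha$, where $\alpha=p$ if $y_0=x_0$ and $\alpha=p/2$ otherwise. We prove that a causally monotone function can grow in this way only on an $\Hm^{n+\alpha}$-null set. A covering argument gives $\sigma$-finite measure. To reach measure zero at the critical exponent, we combine it with the gap argument of Besicovitch and Taylor \cite{BT} on each line of a timelike family. This replaces the chain construction of \cite{KS,Metsch}.

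\subsection{Plan of the paper}

Section \ref{secpre} collects elementary facts on the distance and on $c$-convex functions. Section \ref{secex} contains the counterexamples, including the proof of Theorem \ref{sharp}. In Section \ref{secreg} we prove a structure theorem for $c$-convex functions and deduce Theorems \ref{main} and \ref{other}. Corollary \ref{map} is proved in Section \ref{secmap}.

\section{Preliminaries and notation}\label{secpre}

Unless a smaller range is specified, $p\leq1$ is arbitrary. The metric has signature $(-,+,\dots,+)$. Causal, timelike and null vectors are future-directed unless we say otherwise. We fix a Riemannian metric $h$ on $M$. Expressions such as $x+tv$ and $|v|$ refer to a chart, and $e_0:=(1,0,\dots,0)$.

The function $u$ is smooth on $(0,\infty)$ with $u'>0$, and $u',u''$ are bounded on $[\delta,\infty)$ for every $\delta>0$. We set $u'(\infty):=\lim_{r\to\infty}u'(r)$. If $p<1$, then $u'$ is injective on $(0,\infty]$ and
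\begin{equation}\label{slope}
\lim_{r\downarrow0}\frac{u(r)-u(0)}r=+\infty .
\end{equation}

\subsection{Properties of the Lorentzian distance function}

We use the following standard facts \cite[Chapter 14]{ONeill}. The function $d$, extended by zero outside $J^+$, is finite and continuous. The set $J^+$ is closed and $I^+=\{d>0\}$. If $(x,z),(z,y)\in J^+$, then $d(x,y)\geq d(x,z)+d(z,y)$. Every pair $(x,y)\in J^+$ is joined by a \emph{maximizing} geodesic, that is, a causal geodesic of length $d(x,y)$; it is constant if $x=y$.

Every point has arbitrarily small convex normal neighbourhoods $W$ \cite[Chapter 5]{ONeill}. For $x,z\in W$, let $\exp_x^{-1}(z)$ be the initial velocity of the unique geodesic $[0,1]\to W$ from $x$ to $z$. It depends smoothly on $(x,z)$. By the Gauss lemma, the function
\[
Q(x,z):=-g(\exp_x^{-1}(z),\exp_x^{-1}(z))
\]
satisfies
\begin{equation}\label{gauss}
d_xQ(\cdot,z)=2g(\exp_x^{-1}(z),\cdot).
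\end{equation}
On the open set
\[
P:=\{(x,z)\in W\times W\mid \exp_x^{-1}(z)\text{ is timelike}\},
\]
the function $\tau:=\sqrt Q$ is smooth, and $0<\tau\leq d$.

\begin{lemma}[Lower bounds for the distance]\label{lower}
Let $x\in W$ and $e\in T_xM$. In each of the following cases there is $\beta>0$ such that the stated inequality holds for all small $t>0$ and all $v$ close to $e$.
\begin{enumerate}[(i)]
\item If $e$ is past-directed timelike, then $d(x+tv,x)\geq\beta t$.
\item If $z\in W$, the vector $w:=\exp_x^{-1}(z)$ is null and $g(w,e)>0$, then $d(x+tv,z)\geq\beta\sqrt t$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the coordinate segment from $x+tv$ to $x$ with velocity $-v$ is timelike, with $g$-speed bounded away from zero. In (ii), formula \eqref{gauss} gives $Q(x+tv,z)=2t\,g(w,v)+O(t^2)\geq\beta^2t$. The vector $\exp_{x+tv}^{-1}(z)$ thus has negative square. It is close to $w\ne0$, so it is future-directed. Hence $(x+tv,z)\in P$, and the claim follows from $d\geq\tau$.
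\end{proof}

\subsection{$c$-convex functions and contact pairs}

\begin{definition}[$c$-convexity]\label{defc}
Let $A\subseteq M$ be closed. A function $\varphi:M\to\overline\R$ is \emph{$c$-convex relative to $(M,A)$} if \eqref{sup} holds on $M$ for some $\psi:A\to\overline\R$, with $\sup\emptyset=-\infty$. We put $\dom(\varphi):=\{\varphi\in\R\}$ and
\[
\varphi^c(y):=\inf\{\varphi(x)+c(x,y)\mid x\in M,\ c(x,y)<\infty\},\qquad y\in A.
\]
The set $\partial_c\varphi$ consists of all $(x,y)\in M\times A$ such that $\varphi(x)$ and $\varphi^c(y)$ are finite and $\varphi^c(y)-\varphi(x)=c(x,y)$.
\end{definition}

It is convenient to treat exact and approximate maximizers in \eqref{sup} together.

\begin{definition}[Contact pairs]
Let $\ep\geq0$. A pair $(x,y)\in\dom(\varphi)\times A$ with $c(x,y)<\infty$ is an \emph{$\ep$-contact pair} if
\begin{equation}\label{contact}
\varphi(x')\geq\varphi(x)-\ep+u(d(x',y))-u(d(x,y))\qquad\text{for all }x'\in I^-(y).
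\end{equation}
A \emph{contact pair} is a $0$-contact pair.
\end{definition}

\begin{lemma}[First properties]\label{first}
Let $\varphi$ be given by \eqref{sup}.
\begin{enumerate}[(i)]
\item If $(x,x')\in J^+$, then $\varphi(x)\geq\varphi(x')$.
\item For every $x\in\dom(\varphi)$ and $\ep>0$ there is an $\ep$-contact pair $(x,y)$. Every element of $\partial_c\varphi$ is a contact pair.
\item If $x\in\dom(\varphi)$ and the supremum in \eqref{sup} is attained at $y$, then $(x,y)\in\partial_c\varphi$.
\item Let $p>0$ and let $(x,y)$ be a contact pair with $d(x,y)=0$. Put $\alpha:=p$ if $y=x$, and $\alpha:=p/2$ otherwise. For every past-directed timelike $e\in T_xM$,
\begin{equation}\label{growth}
\liminf_{t\downarrow0}\frac{\varphi(x+te)-\varphi(x)}{t^\alpha}>0 .
\end{equation}
In particular, $x\notin\Reg(\varphi)$ if $\alpha<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The reverse triangle inequality gives $c(x,y)\leq c(x',y)$ for all $y$.

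(ii) Choose $y$ in \eqref{sup} with $\psi(y)-c(x,y)\geq\varphi(x)-\ep$, and use it as a competitor for $\varphi(x')$. If $(x,y)\in\partial_c\varphi$, then $\varphi(x')+c(x',y)\geq\varphi^c(y)=\varphi(x)+c(x,y)$ for $x'\in I^-(y)$.

(iii) We have $\psi(y)\leq\varphi^c(y)\leq\varphi(x)+c(x,y)=\psi(y)$.

(iv) If $y=x$, combine \eqref{contact} with Lemma \ref{lower}(i). Otherwise a nonconstant null geodesic joins $x$ to $y$. Let $z\neq x$ be the endpoint of an initial segment lying in a convex normal neighbourhood of $x$. Then $g(\exp_x^{-1}(z),e)>0$, so Lemma \ref{lower}(ii) gives $d(x+te,y)\geq d(x+te,z)\geq\beta\sqrt t$. Again \eqref{contact} implies \eqref{growth}. The last assertion holds because $\varphi$ is locally Lipschitz on $\Reg(\varphi)$.
\end{proof}

\section{Sharpness -- Counterexamples}\label{secex}

In Minkowski space we use coordinates $(x^0,\dots,x^n)$, where $x^0$ is time. Theorem \ref{sharp} rests on the following Cantor set.

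\begin{lemma}[A Cantor set of critical dimension]\label{cantor}
Let $0<\alpha<1$. There are a probability measure $\lambda$ with compact support $K\subseteq[0,1]$ and a bounded nonincreasing function $F:K\to\R$ such that
\begin{enumerate}[(i)]
\item for every $0<s<\alpha$ there is $C_s$ with $\lambda(I)\leq C_s|I|^s$ for all intervals $I$;
\item $F(t)-F(t')\geq(t'-t)^\alpha$ for all $t\leq t'$ in $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\ell_k>0$ by $\ell_k^\alpha=2^{-k}(k+1)^{-2}$, so that $\ell_0=1$ and $\ell_{k+1}<\ell_k/2$. Starting from $[0,1]$, replace each interval of generation $k$ by the two closed intervals of length $\ell_{k+1}$ at its ends. Let $K$ be the resulting Cantor set, and let $\lambda$ give mass $2^{-k}$ to each interval of generation $k$.

An interval $I$ with $\ell_{k+1}\leq|I|<\ell_k$ meets at most two intervals of generation $k$. Hence $\lambda(I)\leq2^{1-k}\leq4(k+2)^2|I|^\alpha$. Since $|I|<2^{-k}$, this proves (i).

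The set $K$ is Lebesgue null because $2^k\ell_k\to0$. Its gaps $J$, the components of $[0,1]\setminus K$, satisfy $\sum_J|J|^\alpha\leq\sum_k2^k\ell_k^\alpha<\infty$. Put $F(t):=\sum_{J\subseteq[t,1]}|J|^\alpha$. For $t\leq t'$ in $K$,
\[
F(t)-F(t')=\sum_{J\subseteq[t,t']}|J|^\alpha\geq\Big(\sum_{J\subseteq[t,t']}|J|\Big)^\alpha=(t'-t)^\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take $K,\lambda,F$ from Lemma \ref{cantor}. In suitable linear coordinates, $\mu$ will be the product of $\lambda$ with Lebesgue measure on $[0,1]^n$. Its support is $X:=K\times[0,1]^n$. For $0<s<\alpha$ we have $\mu(B)\leq C\operatorname{diam}(B)^{n+s}$ for all Borel sets $B$. Thus $\mu\ll\Hm^{n+s}$, as required.

\medskip\noindent\textbf{The case $\alpha=p$.} Use the coordinates $(x^0,\dots,x^n)$. Let $\nu:=\mu$, let $\pi$ be induced by the identity, and define $\varphi$ by \eqref{sup} with $A:=X$ and $\psi(y):=F(y^0)$. For $x,y\in X$ with $(x,y)\in J^+$,
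\[
d(x,y)^p\leq(y^0-x^0)^p\leq F(x^0)-F(y^0).
\]
For $x\in X$, the supremum in \eqref{sup} is therefore attained at $y=x$.

\medskip\noindent\textbf{The case $\alpha=p/2$.} Use the coordinates $(a,b,z)$, where $a=x^0-x^1$, $b=x^0+x^1$ and $z=(x^2,\dots,x^n)$. Let $\nu$ be the image of $\mu$ under $(a,b,z)\mapsto(a,b+2,z)$, and let $\pi$ be induced by this null translation. The set $A:=\supp\nu=K\times[2,3]\times[0,1]^{n-1}$ is disjoint from $X$. Define $\varphi$ by \eqref{sup} with $\psi(a,b,z):=3^{p/2}F(a)$. If $x=(a,b,z)\in X$ and $y=(a',b',z')\in A\cap J^+(x)$, then $a\leq a'$ and
\[
d(x,y)^p=\big((a'-a)(b'-b)-|z'-z|^2\big)^{p/2}\leq3^{p/2}\big(F(a)-F(a')\big).
\]
For $x\in X$, the supremum is therefore attained at every $y\in A$ with $a'=a$ and $z'=z$.

\medskip
In both cases $\pi(I^+)=0$. By Lemma \ref{first}, $\varphi$ is a $\pi$-solution and $X\cap\Reg(\varphi)=\emptyset$.
\end{proof}

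In these examples $\varphi$ and $\psi$ are bounded on the supports, so they are genuine Kantorovich potentials. In the second one, the $b$-coordinates may be coupled arbitrarily without leaving $\partial_c\varphi$. Thus uniqueness of the optimal coupling also fails below the exponent $n+p/2$.

\begin{example}[Singularities along an acausal set]\label{exhyp}
Let $0<p<1$. Let $\sigma$ be any probability measure on Minkowski space whose support $K$ is compact and acausal, for example a compact piece of the graph of a $\frac12$-Lipschitz function over $\{x^0=0\}$. Let $\mu$ be the average of $\sigma$ and its translate by $-e_0$. Let $\nu$ be the translate of $\mu$ by $e_0$, and let $\pi$ be induced by this translation. On $A:=\supp\nu=K\cup(K+e_0)$ put
\[
\psi(y):=\begin{cases}1-p-py^0,&y\in K,\\ -py^0,&y\in K+e_0.\end{cases}
\]
For $(x,y)\in J^+$ we have $d(x,y)^p-p(y^0-x^0)\leq1-p$, with equality if $y=x+e_0$. For $x\in K-e_0$, the supremum in \eqref{sup} is thus attained at $x+e_0$. For $x\in K$, the only competitor in $K$ is $x$ itself, and the supremum $1-p-px^0$ is attained both at $x+e_0$ and at $x$.

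By Lemma \ref{first}, $\varphi$ is a $\pi$-solution and $K\cap\Reg(\varphi)=\emptyset$. Hence $\mu(\Reg(\varphi))\leq\frac12$, although $\pi(I^+)=1$.
\end{example}

For the next two examples, fix a continuous, strictly decreasing $f:[0,1]\to\R$ with $f'=0$ almost everywhere. It is not Lipschitz on any interval.

\begin{example}[Overlapping supports for $p=1$]\label{exone}
Let $p=1$, let $\mu=\nu$ be Lebesgue measure on the cube $A=[0,1]^{n+1}$ in Minkowski space, and put $\psi(y):=f(y^0)-y^0$. For $x\in A$ the supremum in \eqref{sup} is attained at $y=x$. So $\varphi$ is a $\pi$-solution for the identity coupling, and $\varphi=\psi$ on $A$. Here $\pi(I^+)=\mu(\Reg(\varphi))=0$.
\end{example}

\begin{example}[A real-valued $c$-convex function without regular points]\label{exnowhere}
Let $0<p<1$. On $M:=(0,1)^2$, with coordinates $(a,b)$, consider $g=-\rho^2\,da\,db$ for a smooth function $\rho\geq1$. The causal order is the product order, so $M$ is globally hyperbolic. A causal curve has length $\int\rho\,(\dot a\dot b)^{1/2}$, and $\int(\dot a\dot b)^{1/2}\leq1$.

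Choose $y_k=(a_k,b_k)$ such that $(a_k)$ is dense in $(0,1)$ and $b_k$ increases strictly to $1$. The set $A:=\{y_k\mid k\geq1\}$ is closed in $M$. Choose $r_k>0$ with $r_k\to0$ so that the squares
\[
R_k:=[a_k-r_k,a_k]\times[b_k-r_k,b_k]
\]
lie in $M$ and have disjoint projections to the $b$-axis. Let $\chi_k:M\to[0,1]$ be smooth, supported in $R_k$ and positive at its centre. We take $\rho:=1+\sum_k\lambda_k\chi_k$ with $\lambda_k>0$; this sum is locally finite.

Let $D_k$ be the distance from the lower corner $(a_k-r_k,b_k-r_k)$ to $y_k$. It depends only on $\lambda_k$ and tends to infinity with $\lambda_k$. Put $E_k:=1+\sum_{j<k}\lambda_j$. Since $p<1$, we can choose the $\lambda_k$ inductively so that
\[
(D_k+E_k)^p-D_k^p\leq1/k .
\]
A causal curve ending at $y_k$ misses $R_j$ for $j>k$, and it does not leave $R_k$ after entering it. Hence $d(x,y_k)\leq D_k+E_k$ for all $x$. On the other hand, $d(x,y_k)\geq D_k$ if $x$ precedes the lower corner of $R_k$.

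Define $\varphi$ by \eqref{sup} with $\psi(y_k):=f(a_k)-(D_k+E_k)^p$, and let $x=(a,b)$. If $y_k\in J^+(x)$, then $\psi(y_k)+d(x,y_k)^p\leq f(a_k)\leq f(a)$. Given $a'\in(a,1)$, take a subsequence with $a_k\to a'$. Eventually $x$ precedes the lower corner of $R_k$, so $\varphi(x)\geq f(a_k)-1/k\to f(a')$. It follows that
\[
\varphi(a,b)=f(a)\quad\text{on }M .
\]
Thus $\dom(\varphi)=M$ and $\Reg(\varphi)=\emptyset$.
\end{example}

\section{Regularity of $c$-convex functions}\label{secreg}

Theorems \ref{main} and \ref{other} follow from a result that involves no probability measures.

\begin{theorem}[Structure of the contact set]\label{structure}
Let $p\leq1$, let $A\subseteq M$ be closed, and let $\varphi$ be $c$-convex relative to $(M,A)$.
\begin{enumerate}[(i)]
\item There is a countable union $\Sigma$ of Lipschitz hypersurfaces with the following property. Let $(x_0,y_0)\in I^+$ be a contact pair with $x_0\notin\Sigma$. If $p=1$, assume also that $x_0\notin A$. Then $x_0\in\Reg(\varphi)$, and $\varphi$ is differentiable at $x_0$ with
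\begin{equation}\label{grad}
\nabla\varphi(x_0)=u'(d(x_0,y_0))\,v_0,
\end{equation}
where $v_0$ is the initial velocity of any unit speed maximizing geodesic from $x_0$ to $y_0$. If $p<1$, then $y_k\to y_0$ for every sequence of contact pairs $(x_k,y_k)$ with $x_k\to x_0$.
\item If $0<p\leq1$, the set
\[
N:=\{x\mid \text{there is a contact pair }(x,y)\text{ with }y\neq x,\ d(x,y)=0\}
\]
satisfies $\Hm^{n+p/2}(N)=0$.
\item If $0<p<1$, the set $N_\Delta:=\{x\mid(x,x)\text{ is a contact pair}\}$ satisfies $\Hm^{n+p}(N_\Delta)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Subsections \ref{sectime} and \ref{secnull}.
\end{proof}

For causally compact $A$, Corollary 4.2 of \cite{Metsch} shows that the irregular points of $\dom(\varphi)\setminus A$ have zero volume. We obtain the following refinement. Its exponents are optimal by Theorem \ref{sharp}, and causal compactness cannot be omitted by Example \ref{exnowhere}.

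\begin{corollary}[Size of the singular set]
Let $0<p<1$, let $A$ be closed and causally compact, and let $\varphi$ be $c$-convex relative to $(M,A)$. Then $S:=\dom(\varphi)\setminus\Reg(\varphi)$ satisfies
\[
\Hm^{n+p}(S)=0\qquad\text{and}\qquad\Hm^{n+p/2}(S\setminus A)=0 .
\]
\end{corollary}
\begin{proof}
Let $x\in\dom(\varphi)$ and choose $\frac1k$-contact pairs $(x,y_k)$. Along a subsequence, $y_k\to y\in A\cap J^+(x)$. Any $x'\in I^-(y)$ lies in $I^-(y_k)$ for large $k$, so \eqref{contact} passes to the limit and $(x,y)$ is a contact pair. Theorem \ref{structure} now gives $S\subseteq\Sigma\cup N\cup N_\Delta$. Since $N_\Delta\subseteq A$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{structure} with $A=\supp\nu$.

(i) Let $\Omega$ be the set of all $x\in\Reg(\varphi)$ having a neighbourhood $U$ for which $\partial_c\varphi\cap(U\times M)$ is relatively compact in $I^+$. This set is open and has the stated compactness property.

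Since $\mu(\Sigma)=0$, $\pi$-almost every $(x,y)$ is a contact pair with $x\notin\Sigma$. Suppose that such a pair lies in $I^+$, and choose a compact neighbourhood $U\times Y\subseteq I^+$ of it. By Theorem \ref{structure}(i), $x$ is regular and, after shrinking $U$, we have $\partial_c\varphi\cap(U\times M)\subseteq U\times Y$. Hence $x\in\Omega$. If the pair does not lie in $I^+$, then $x\notin\Reg(\varphi)$ by Lemma \ref{first}(iv). Therefore
\[
\pi(I^+)\leq\mu(\Omega)\leq\mu(\Reg(\varphi))\leq\pi(I^+).
\]

(ii) We have
\begin{equation}\label{split}
\partial_c\varphi\setminus I^+\subseteq(N\times M)\cup\{(x,x)\mid x\in N_\Delta\}.
\end{equation}
Under either hypothesis, $\mu(N)=0$. The second set on the right is $\pi$-null because $\mu(N_\Delta)=0$ in case (a), and because $\pi(\Delta)=0$ in case (b). Thus $\pi(I^+)=1$, and (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{other}]
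Let $A=\supp\nu$. If $p\leq0$, the cost is finite only on $I^+$, so $\partial_c\varphi\subseteq I^+$. If $p=1$, then $\mu(A)=0$ implies $\pi(\Delta)=0$, and $\mu(N)=0$ by Theorem \ref{structure}(ii). As in \eqref{split}, this gives $\pi(I^+)=1$. In both cases $\mu(\Sigma)=0$, so Theorem \ref{structure}(i) applies to $\pi$-almost every pair.
\end{proof}

\subsection{Proof of Theorem \ref{structure}: timelike contact}\label{sectime}

We need two lemmas. The first is a version of the classical cone criterion for rectifiability; compare \cite[Theorem 10.48]{Villani}.

\begin{definition}[Corners]
Let $O\subseteq\R^{n+1}$ be open, let $f:O\to\overline\R$, and let $f(x)$ be finite. Put
\[
f^\downarrow(x;e):=\liminf_{t\downarrow0,\ v\to e}\frac{f(x+tv)-f(x)}t .
\]
We call $x$ a \emph{corner} of $f$ if there are a linear form $\xi$ and a vector $e\ne0$ such that
\[
f(x+v)\geq f(x)+\xi(v)-o(|v|)\quad\text{as }v\to0,\qquad\text{and}\qquad f^\downarrow(x;e)>\xi(e).
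\]
\end{definition}

\begin{lemma}[Rectifiability of corners]\label{corner}
The corners of an arbitrary function $f:O\to\overline\R$ are contained in countably many Lipschitz graphs over hyperplanes.
\end{lemma}
\begin{proof}
Let $x$ be a corner. There are a rational $\eta>0$ and an open circular cone $C$ with vertex $0$, rational axis and rational aperture, such that $f(x+v)\geq f(x)+\xi(v)+4\eta|v|$ for all small $v\in C$. Choose a rational linear form $\zeta$ with $|\zeta-\xi|<\eta$. For some rational $r>0$,
\begin{align}
f(x+v)&\geq f(x)+\zeta(v)-2\eta|v|&&\text{if }|v|<r,\label{c1}\\
f(x+v)&\geq f(x)+\zeta(v)+3\eta|v|&&\text{if }|v|<r,\ v\in C.\label{c2}
\end{align}
The data $(\eta,C,\zeta,r)$ divide the corners into countably many classes.

Suppose that $x$ and $x+v$ belong to the same class, with $v\in C$ and $|v|<r$. Adding \eqref{c2} at $x$ to \eqref{c1} at $x+v$, the latter with increment $-v$, gives $0\geq\eta|v|$. This is impossible. In a subset of a class with diameter less than $r$, no two points therefore differ by an element of $C$. Such a set lies in a Lipschitz graph over the hyperplane orthogonal to the axis of $C$.
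\end{proof}

Let $W$, $P$ and $\tau$ be as in Section \ref{secpre}. For $z\in W$ put $P_z:=\{x'\mid(x',z)\in P\}$. Given $0<s<D\leq\infty$, define a smooth function on $P_z$ by
\[
G_{z,s,D}(x'):=\begin{cases}u\big(D+\tau(x',z)-s\big)-u(D),&D<\infty,\\ u'(\infty)\big(\tau(x',z)-s\big),&D=\infty.\end{cases}
\]
By the mean value theorem, this expression is continuous in $((x',z),D)\in P\times(s,\infty]$.

\begin{lemma}[Support functions]\label{support}
Let $v\in T_xM$ be a unit timelike vector with $\exp_x([0,s]v)\subseteq W$. Put $z:=\exp_x(sv)$, and let $D\in(s,\infty]$. Then $x\in P_z$ and
\begin{equation}\label{dG}
G_{z,s,D}(x)=0,\qquad d_xG_{z,s,D}=u'(D)\,g(v,\cdot).
\end{equation}
Suppose in addition that $(x,y)$ is an $\ep$-contact pair, that $D=d(x,y)$, and that $v$ is the initial velocity of a unit speed maximizing geodesic from $x$ to $y$. Then
\begin{equation}\label{supp}
\varphi\geq\varphi(x)-\ep+G_{z,s,D}\qquad\text{on }P_z .
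\end{equation}
\end{lemma}
\begin{proof}
We have $\exp_x^{-1}(z)=sv$. Hence $\tau(x,z)=s$, and $d_x\tau(\cdot,z)=g(v,\cdot)$ by \eqref{gauss}. This gives \eqref{dG}. For $x'\in P_z$, the reverse triangle inequality gives $d(x',y)\geq\tau(x',z)+D-s>0$. Now \eqref{supp} follows from \eqref{contact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}(i)]
Fix a countable atlas. By Lemma \ref{corner}, there is a countable union $\Sigma$ of Lipschitz hypersurfaces containing the corners of $\varphi$ in all its charts. Let $(x_0,y_0)$ and $v_0$ be as in the statement. We work in a chart of the atlas around $x_0$, and fix a convex normal neighbourhood $W$ of $x_0$ in its domain. Put
\[
D_0:=d(x_0,y_0),\qquad\xi_0:=u'(D_0)\,g(v_0,\cdot).
\]

\noindent\textbf{Step 1: First consequences of the contact.}
By Lemma \ref{support}, a smooth function with differential $\xi_0$ at $x_0$ touches $\varphi$ from below at $x_0$. Hence $\varphi>-\infty$ near $x_0$, and
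\begin{equation}\label{lsc}
\liminf_{x\to x_0}\varphi(x)\geq\varphi(x_0).
\end{equation}
Since $x_0$ is not a corner, we also have
\begin{equation}\label{nocorner}
\varphi^\downarrow(x_0;e)\leq\xi_0(e)\qquad\text{for all }e\neq0 .
\end{equation}
If $\varphi$ were $+\infty$ at points arbitrarily close to $x_0$, it would be $+\infty$ on $I^-(x_0)$ by Lemma \ref{first}(i). Lemma \ref{lower}(i) would then give $\varphi^\downarrow(x_0;-v_0)=\infty$, contrary to \eqref{nocorner}. So $\varphi$ is finite near $x_0$.

\medskip\noindent\textbf{Step 2: Convergence of almost maximizing geodesics.}
Let $(x_k,y_k)$ be $\ep_k$-contact pairs with $x_k\to x_0$ and $\ep_k\to0$. Put $D_k:=d(x_k,y_k)$ and choose any maximizing geodesics from $x_k$ to $y_k$.

\smallskip\noindent\textbf{Claim.} \emph{We have $\liminf D_k>0$, and the unit initial velocities $v_k$ of these geodesics converge to $v_0$ in $TM$. If $p<1$, then $y_k\to y_0$.}
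\smallskip

It suffices to show that every subsequence has a further subsequence with these properties. Write the geodesics as $t\mapsto\exp_{x_k}(tw_k)$, $0\leq t\leq L_k$, where $w_k$ is causal and $|w_k|_h=1$. If $y_k=x_k$, take $L_k=0$ and any such $w_k$. Then $D_k=L_k|w_k|_g$. We may assume that $L_k\to L\in[0,\infty]$ and that $w_k$ converges to a nonzero causal vector $w\in T_{x_0}M$.

\smallskip\emph{(1) The limit $L$ is positive.} Otherwise $y_k\to x_0$ and $D_k\to0$. As $A$ is closed, $x_0\in A$, so we are in the case $p<1$. Every $x'\in I^-(x_0)$ lies in $I^-(y_k)$ for large $k$. Passing to the limit in \eqref{contact} and using \eqref{lsc}, we obtain
\[
\varphi(x')\geq\varphi(x_0)+u(d(x',x_0))-u(0).
\]
By Lemma \ref{lower}(i) and \eqref{slope}, this implies $\varphi^\downarrow(x_0;-v_0)=\infty$, contrary to \eqref{nocorner}.

\smallskip\emph{(2) The vector $w$ is timelike.} Suppose that it is null. Choose $s\in(0,L)$ with $\exp_{x_0}([0,s]w)\subseteq W$. For large $k$ we have $s<L_k$, and
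\[
z_k:=\exp_{x_k}(sw_k)\to z:=\exp_{x_0}(sw).
\]
Fix $x'\in I^-(z)$. Then $d(x',z_k)\to d(x',z)>0$, whereas $s|w_k|_g\to0$. For large $k$ it follows that $x'\in I^-(y_k)$ and
\[
d(x',y_k)\geq d(x',z_k)+D_k-s|w_k|_g\geq D_k .
\]
Since $u$ is increasing, \eqref{contact} gives $\varphi(x')\geq\varphi(x_k)-\ep_k$. By \eqref{lsc},
\begin{equation}\label{flat}
\varphi\geq\varphi(x_0)\qquad\text{on }I^-(z).
\end{equation}
Now choose $0<\theta<-g(v_0,w)$ and put $e:=w-\theta v_0$. Then
\[
g(w,e)=-\theta g(w,v_0)>0,\qquad g(v_0,e)=g(v_0,w)+\theta<0 .
\]
By the first inequality and Lemma \ref{lower}(ii), $x_0+tv\in I^-(z)$ for small $t>0$ and $v$ close to $e$. So \eqref{flat} gives $\varphi^\downarrow(x_0;e)\geq0$. By the second inequality, $\xi_0(e)<0$. This contradicts \eqref{nocorner}.

\smallskip\emph{(3) Identification of the limit.} By (1) and (2),
\[
v_k\to v:=w/|w|_g,\qquad D_k\to D:=L|w|_g\in(0,\infty].
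\]
Choose $s\in(0,D)$ with $\exp_{x_0}([0,s]v)\subseteq W$. For large $k$, Lemma \ref{support} applies to $(x_k,y_k)$ with $z_k:=\exp_{x_k}(sv_k)$, and $z_k\to z:=\exp_{x_0}(sv)$. Since $P$ is open, we can pass to the limit in \eqref{supp} at each point of $P_z$. Together with \eqref{lsc}, this yields
\[
\varphi\geq\varphi(x_0)+G_{z,s,D}\qquad\text{on }P_z .
\]
By \eqref{dG} and \eqref{nocorner}, $u'(D)g(v,e)\leq\xi_0(e)$ for all $e$. Both sides are linear in $e$, so
\[
u'(D)\,v=u'(D_0)\,v_0 .
\]
As $v$ and $v_0$ are unit timelike vectors, we get $u'(D)=u'(D_0)>0$ and $v=v_0$. If $p<1$, then also $D=D_0$, and $y_k=\exp_{x_k}(D_kv_k)\to\exp_{x_0}(D_0v_0)=y_0$. This proves the claim, and with it the last assertion of (i).

\medskip\noindent\textbf{Step 3: Semiconvexity.}
By the claim, there is $\delta>0$ such that every $\delta$-contact pair $(x,y)$ with $|x-x_0|<\delta$ satisfies $d(x,y)>2\delta$. Fix $s\in(0,\delta)$ with $\exp_{x_0}([0,s]v_0)\subseteq W$. Choose a closed coordinate ball $B$ centred at $x_0$ and a compact neighbourhood $Z$ of $\exp_{x_0}(sv_0)$ such that $B\times Z\subseteq P$.

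For $2\delta<D<\infty$, the argument of $u$ in $G_{z,s,D}$ is at least $\delta$. The functions $u',u''$ are bounded on $[\delta,\infty)$, and $\tau$ is smooth near $B\times Z$. Hence there is $\kappa>0$ such that
\[
G_{z,s,D}+\kappa|\cdot|^2\ \text{ is convex on }B\qquad\text{for all }z\in Z,\ 2\delta<D<\infty .
\]
By Step 1 and the claim, there is $\delta'\in(0,\delta)$ with the following properties. The ball $U:=\{|x-x_0|<\delta'\}$ lies in $B\cap\dom(\varphi)$. For each $\delta'$-contact pair $(x,y)$ with $x\in U$, every unit speed maximizing geodesic from $x$ to $y$ stays in $W$ up to time $s$, and lies in $Z$ at time $s$.

Let $x\in U$ and $0<\ep<\delta'$, and apply Lemma \ref{support} to an $\ep$-contact pair $(x,y)$. We obtain a convex function on $U$ that lies below $\varphi+\kappa|\cdot|^2$ and differs from it by $\ep$ at $x$. So $\varphi+\kappa|\cdot|^2$ is a supremum of convex functions on $U$. It is therefore convex, and $x_0\in\Reg(\varphi)$.

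\medskip\noindent\textbf{Step 4: Differentiability.}
Any subgradient $\xi$ of the semiconvex function $\varphi$ at $x_0$ satisfies $\xi(e)\leq\varphi^\downarrow(x_0;e)\leq\xi_0(e)$ for all $e\neq0$. Hence $\xi=\xi_0$. A semiconvex function is differentiable wherever its subgradient is unique, and \eqref{grad} follows.
\end{proof}

\subsection{Proof of Theorem \ref{structure}: null contact}\label{secnull}

Write points of $\R^{n+1}$ as $x=(x^0,\bar x)$, and put
\[
\mathcal K:=\{v\mid|\bar v|\leq v^0\},\qquad Z(x,r):=\{x+v\mid|v^0|<r,\ |\bar v|<r\}.
\]
The cylinders $Z(x,r)$ are the open balls of a norm.

\begin{lemma}[One-sided growth of monotone functions]\label{mono}
Let $0<\alpha<1$ and $O=Z(0,R)$. Let $f:O\to\R$ be bounded, with $f(x+v)\leq f(x)$ whenever $v\in\mathcal K$ and $x,x+v\in O$. Then the set
\[
S:=\Big\{x\in O\ \Big|\ \liminf_{r\downarrow0}\frac{f(x-re_0)-f(x)}{r^\alpha}>0\Big\}
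\]
is $\Hm^{n+\alpha}$-null.
\end{lemma}
\begin{proof}
Let $\osc(x,r)$ denote the oscillation of $f$ on $Z(x,r)$.

\medskip\noindent\textbf{Step 1: A measure controlling the oscillation.}
For $|\bar y|<R$, let $m_{\bar y}$ be the Stieltjes measure of the nondecreasing function $-f(\cdot,\bar y)$ on $(-R,R)$. Thus
\[
m_{\bar y}((s,t))=f(s+,\bar y)-f(t-,\bar y).
\]
By monotonicity along $\mathcal K$, the function $f(s+,\cdot)$ is lower semicontinuous and $f(t-,\cdot)$ is upper semicontinuous. So $(m_{\bar y})$ is a Borel family, and
\[
m(B):=\int_{|\bar y|<R}m_{\bar y}\big(\{t\mid(t,\bar y)\in B\}\big)\,d\bar y
\]
defines a finite Borel measure on $O$.

Suppose that $Z(x,4r)\subseteq O$ and $|\bar y-\bar x|<r$. For all $z\in Z(x,r)$, monotonicity gives
\[
f(x^0+3r,\bar y)\leq f(z)\leq f(x^0-3r,\bar y).
\]
Hence $m_{\bar y}((x^0-4r,x^0+4r))\geq\osc(x,r)$. Integrating in $\bar y$, we obtain
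\begin{equation}\label{mosc}
m(Z(x,4r))\geq\omega_nr^n\osc(x,r),
\end{equation}
where $\omega_n$ is the volume of the unit ball of $\R^n$.

\medskip\noindent\textbf{Step 2: A covering estimate.}
Let $\lambda>0$, and let $B\subseteq O$ be any set on which $\limsup_{r\downarrow0}r^{-\alpha}\osc(x,r)>\lambda$. We show that, with $C=C(n,\alpha)$,
\begin{equation}\label{cover}
\Hm^{n+\alpha}(B)\leq C\lambda^{-1}m(V)\qquad\text{for every open }V\text{ with }B\subseteq V\subseteq O .
\end{equation}
Fix $\delta>0$. By \eqref{mosc}, each $x\in B$ admits $r<\delta$ with $Z(x,4r)\subseteq V$ and $m(Z(x,4r))\geq\omega_n\lambda r^{n+\alpha}$. The $5r$-covering lemma provides countably many disjoint cylinders $Z(x_i,4r_i)$ of this kind such that the $Z(x_i,20r_i)$ cover $B$. Then $\sum_ir_i^{n+\alpha}\leq m(V)/(\omega_n\lambda)$, and \eqref{cover} follows as $\delta\to0$.

Letting $\lambda\to\infty$, we see that $\limsup_{r\downarrow0}r^{-\alpha}\osc(x,r)$ is finite outside an $\Hm^{n+\alpha}$-null set.

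\medskip\noindent\textbf{Step 3: Reduction to compact sets.}
For an integer $j\geq1$, let $E_j$ be the set of all $x$ with $Z(x,2/j)\subseteq O$ such that
\begin{equation}\label{Ej}
\osc(x,r)\leq jr^\alpha\quad\text{and}\quad f(x-re_0)-f(x)\geq r^\alpha/j\qquad\text{for }0<r<1/j .
\end{equation}
By Step 2, the sets $E_j$ cover $S$ up to an $\Hm^{n+\alpha}$-null set.

Each $E_j$ is compact. Indeed, let $x_k\in E_j$ converge to $x$. Then $Z(x,2/j)\subseteq O$. For $r<r'<1/j$ we have $Z(x,r)\subseteq Z(x_k,r')$ for large $k$, which gives the first inequality in \eqref{Ej} at $x$. In particular $f(x_k)\to f(x)$. For $0<r'<r<1/j$ and large $k$, monotonicity gives
\[
f(x-re_0)\geq f(x_k-r'e_0)\geq f(x_k)+(r')^\alpha/j .
\]
Letting $k\to\infty$ and then $r'\uparrow r$ yields the second inequality.

On $E_j$ we have $\osc(x,2r)\geq r^\alpha/j$ for small $r$. By \eqref{cover} with $\lambda=1/(2j)$ and the outer regularity of $m$,
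\[
\Hm^{n+\alpha}(E_j)\leq2Cj\,m(E_j).
\]
It remains to show that $m(E_j)=0$.

\medskip\noindent\textbf{Step 4: The gaps on a vertical line.}
Fix $\bar y$, and put $F:=f(\cdot,\bar y)$ and $E:=\{t\mid(t,\bar y)\in E_j\}$. We prove that $m_{\bar y}(E)=0$, and may assume that $E\neq\emptyset$. Since $\alpha<1$, the monotone function $F$ has no finite derivative at any point of $E$. By Lebesgue's theorem, the compact set $E$ has Lebesgue measure zero.

Let $J_1,J_2,\dots$ be the bounded components of $\R\setminus E$. If $J_i=(a,b)$ has length less than $1/j$, then \eqref{Ej} at $(b,\bar y)$ gives $|J_i|^\alpha\leq j(F(a)-F(b))$. Only finitely many gaps have length at least $1/j$, and $F$ is bounded and monotone. Hence
\[
\sum_i|J_i|^\alpha<\infty .
\]
Remove the gaps $J_i$ with $i\leq k$ from $[\min E,\max E]$. What remains is a finite disjoint union of closed, possibly degenerate intervals $I$, which cover $E$ and have their endpoints in $E$. As $E$ is Lebesgue null, $|I|=\sum_{J_i\subseteq I}|J_i|$. Therefore
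\[
\sum_I|I|^\alpha\leq\sum_{i>k}|J_i|^\alpha .
\]
For large $k$, all these intervals are shorter than $1/j$. Apply the first inequality in \eqref{Ej} at an endpoint of $I$ and let $r\downarrow|I|$. This gives $m_{\bar y}(I)\leq j|I|^\alpha$, and so
\[
m_{\bar y}(E)\leq j\sum_{i>k}|J_i|^\alpha\longrightarrow0\qquad(k\to\infty).
\]
Integration in $\bar y$ gives $m(E_j)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}(ii) and (iii)]
Cover $M$ by countably many charts onto cylinders $O=Z(0,R)$ in which all nonzero vectors of $\mathcal K$ are timelike at every point. Such charts are obtained from normal coordinates by stretching the spatial variables. In each of them, and for each integer $k\geq1$, the function $f_k:=\max\{-k,\min\{k,\varphi\}\}$ satisfies the hypothesis of Lemma \ref{mono}, by Lemma \ref{first}(i).

Let $x\in N\cap O$ and $\alpha=p/2$, or let $x\in N_\Delta\cap O$ and $\alpha=p$. By \eqref{growth} with $e=-e_0$, the point $x$ belongs to the set $S$ associated with $f_k$ as soon as $k>|\varphi(x)|$. Thus $N$ and $N_\Delta$ are each covered by countably many null sets of the respective Hausdorff measure.
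\end{proof}

\section{Proof of Corollary \ref{map}}\label{secmap}

\begin{proof}[Proof of Corollary \ref{map}]
In all cases $\mu(\Sigma)=0$ and $\pi(I^+)=1$, by Theorem \ref{main}. By inner regularity, $\pi$ is concentrated on a countable union $H$ of compact sets
\[
H_j\subseteq\partial_c\varphi\cap I^+\cap\big((M\setminus\Sigma)\times M\big).
\]
The projections $X$ and $Y$ of $H$ are $\sigma$-compact, and $\mu(X)=\nu(Y)=1$.

Let $(x,y)\in H$ and $D:=d(x,y)$. By Theorem \ref{structure}(i), $\varphi$ is differentiable at $x$ and $\nabla\varphi(x)=pD^{p-1}v$, where $v$ is a unit timelike vector with $y=\exp_x(Dv)$. Solving for $D$ and $v$ gives $y=T(x)$, with $T$ as in \eqref{T}. So $\pi$ is induced by $T$. The last assertion of Theorem \ref{structure}(i) shows that $T$ is continuous on $X$. Applied to constant sequences, it also shows that
\begin{equation}\label{graph}
\partial_c\varphi\cap(X\times M)=\{(x,T(x))\mid x\in X\}.
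\end{equation}

The potentials need not be integrable, so for optimality and uniqueness we use the truncation argument of Schachermayer and Teichmann \cite{ST}. Put $\psi:=\varphi^c$. The function $\varphi$ is finite and continuous on $X\subseteq\Reg(\varphi)$. On the compact set $H_j$, the function $(x,y)\mapsto\psi(y)=\varphi(x)+c(x,y)$ is continuous. Hence $\psi$ is continuous on the second projection of $H_j$, and so it is finite and Borel on $Y$.

Let $\pi'\in\Gamma_\leq(\mu,\nu)$. It is concentrated on $(X\times Y)\cap J^+$, where
\begin{equation}\label{ineq}
\psi(y)-\varphi(x)\leq c(x,y)\leq0 .
\end{equation}
Let $\psi_k$ and $\varphi_k$ be the truncations at the levels $\pm k$. On this set, $\psi_k(y)-\varphi_k(x)$ is minus the length of $[\psi(y),\varphi(x)]\cap[-k,k]$. It is thus nonpositive and decreases to $\psi(y)-\varphi(x)$. Its integral depends only on the marginals. By monotone convergence,
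\[
\int c\,d\pi=\int\big(\psi(y)-\varphi(x)\big)\,d\pi=\int\big(\psi(y)-\varphi(x)\big)\,d\pi'\leq\int c\,d\pi' .
\]
So $\pi$ is optimal. If $C(\mu,\nu)$ is finite and $\pi'$ is optimal too, the first inequality in \eqref{ineq} is an equality $\pi'$-almost everywhere. Then $\pi'$ is concentrated on the graph \eqref{graph}, and $\pi'=\pi$.
\end{proof}

\end{document}
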